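\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\sO}{\widetilde{O}}
\DeclareMathOperator{\diag}{Diag}
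\DeclareMathOperator{\lcm}{lcm}
\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\title{Computing the Rank Profile Matrices of an Integer Matrix\\
Modulo All Primes in Nearly Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix records the ranks of all the leading sub-matrices of a
matrix. For an integer matrix it depends on the characteristic of the field in
which the entries are read, and the number of primes at which it differs from
its rational value can be nearly quadratic in the dimension. We show that all
these rank profile matrices can be computed together at nearly the cost of one
integer matrix product. For every fixed $\varepsilon>0$, we give a Las Vegas
algorithm that handles any $n\times n$ matrix with $\beta$-bit entries in
$O((n^\omega\beta)^{1+\varepsilon})$ expected bit operations, where $\omega>2$
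is an exponent of matrix multiplication. It returns the rank profile matrix over
the rationals and, for each position, an integer whose prime factors are exactly
the characteristics in which this entry changes. These integers are left
unfactored. The output determines the rank profile matrix of the input over
every field, principal ideal domain and finite chain ring. As a consequence, the
persistence barcodes over all fields of a filtered simplicial or cubical complex
with $n$ cells are obtained, in the same encoding, in
$O(n^{\omega+\varepsilon})$ expected bit operations. The best previous bound for
simplicial filtrations of fixed dimension was cubic.
\end{abstract}

\tableofcontents

\section{Introduction}

A matrix with integer entries can be read over any field, and Gaussian
elimination does not find the same pivots over all of them. The pivots are
described by the \emph{rank profile matrix} of \citet{DPS17}. This is the unique
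matrix of zeros and ones, with at most one nonzero entry in each row and column,
whose leading (top left) sub-matrices have the same ranks as those of the input.
For an integer matrix $A$ we denote it by $\R_A$ over $\Q$, and by $\R_A^{(p)}$
over $\F_p$. A prime $p$ is \emph{exceptional} if $\R_A^{(p)}\neq\R_A$. This
article is about the cost of computing the whole family $(\R_A^{(p)})_p$.

Throughout, $A$ is $n\times n$; a rectangular matrix can be padded with zeros.
We set $\beta=\lceil\log_2(2+\max|A_{i,j}|)\rceil$. The number $2<\omega\le3$ is
such that two $n\times n$ matrices over a commutative ring can be multiplied in
$O(n^\omega)$ ring operations.

\paragraph*{Rank profiles and the choice of the coefficients.}
\citet{DPS17} compute the rank profile matrix over a field in $O(n^\omega)$
operations. They extend its definition to principal ideal domains and to finite
chain rings, by passing to the fraction field or to the residue field. Their
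algorithms treat one field at a time. As there can be almost $n^2\beta$
exceptional primes (Example~\ref{ex:many}), one elimination for each of them
costs about $n^{\omega+2}\beta$ bit operations. For the rank alone, much better
is known. The Smith form of a nonsingular matrix gives its rank modulo every
prime, and it can be computed in $(n^\omega\beta)^{1+o(1)}$ expected bit
operations \citep{BLS23}. A rank profile matrix, however, encodes $n^2$ ranks.

The same question has been studied in computational topology, where the rank
profile matrix of a boundary matrix appears as the persistence pairing. Over one
field, this pairing is computed in matrix multiplication time \citep{MMS11}.
\citet{BM19} treat a prescribed list of primes in one pass by Chinese
remaindering. \citet{OY23} decide, for filtrations that add one cell at a time,
whether the pairing depends on the field. The closest work to ours is that of
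\citet{DT26}, who obtain the barcodes over all fields with an $O(n^3)$ bound,
for simplicial filtrations of fixed dimension. They perform a complete reduction
over $\Q$, repair it at each exceptional prime, and amortize the repairs.

\paragraph*{Contribution with respect to the state of the art.}
We bring the cost for all fields down to nearly that of one matrix product. The
bound counts bit operations, and it requires no assumption on the rank or on the
structure of the matrix.

\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. There is a Las Vegas algorithm which, given
$A\in\Z^{n\times n}$, computes $\R_A$ and an $n\times n$ matrix $\E$ of positive
integers such that, for every prime $p$ and every position $(i,j)$,
\begin{equation}\label{eq:exception}
 (\R_A^{(p)})_{i,j}\neq(\R_A)_{i,j}\quad\Longleftrightarrow\quad p\mid\E_{i,j}.
\end{equation}
Its expected cost is $O((n^\omega\beta)^{1+\varepsilon})$ bit operations. Each
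row of $\E$ has $(n\beta)^{1+o(1)}$ bits in total.
\end{thm}

For any given $p$, one reads $\R_A^{(p)}$ by reducing $\E$ modulo $p$. The
algorithm does not list the exceptional primes one by one, which is integer
factorization already for $n=1$. Nor does it output triangular factors. The
result is asymptotic, and we make no claim of practical efficiency.

The algorithm splits the rows into blocks and recurses on one Schur complement
for each block. The difficulty is that the columns defining this Schur
complement depend on the prime. Three ideas are used to deal with it.
\begin{enumerate}
\item The columns selected modulo $p$ differ from a common set in a number of
  places that is small on average over $p$. The diagonal of a Hermite form
  witnesses this bound, so that the primes can be grouped by their deviation
  without factoring.
\item Within a group, all the column selections are reductions of one integer
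  matrix, which differs from a fixed selection by a term of low rank. A single
  rational Schur complement then serves the whole group.
\item This Schur complement is too large to be written down. It is replaced by
  an integer matrix with proportionally fewer rows and longer entries, in a way
  that creates no new bad prime.
\end{enumerate}
Amortizing over the primes is also the principle of \citet{DT26}, and merging
fields by Chinese remaindering is that of \citet{BM19}. Exchanging dimension
for entry size is familiar for polynomial matrices, see for instance
\citet{JV05}. Our integer version rests on the outer product formula of
\citet{Sto15}, as computed by \citet{BLS23}.

\paragraph*{Organization of the article.}
Section~\ref{sec:def} discusses the output of Theorem~\ref{thm:main} and its
meaning over rings. Section~\ref{sec:when} determines which columns a prime can
select. Section~\ref{sec:tools} develops the subroutines on integer matrices,
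and Section~\ref{sec:algo} assembles them into a proof of
Theorem~\ref{thm:main}. Section~\ref{sec:ph} gives the application to persistent
homology.

\paragraph*{Notations.}
We write $M_{I,J}$ for the sub-matrix of $M$ with rows $I$ and columns $J$,
where $*$ stands for all indices and $i..j$ for an interval. The $j$-th unit
vector is $e_j$. Two rational matrices are congruent modulo $\Z$ if their
difference is integral. For an integer $q\geq1$, $\VV(q)$ is the set of primes
dividing $q$, and $\DD(q)$ is the set of all other primes.

\section{The rank profile matrix in every characteristic}\label{sec:def}

\subsection{Exception matrices}

A prime that divides no nonzero minor of $A$ is not exceptional. There are thus
finitely many exceptional primes, and a matrix $\E$ satisfying
\eqref{eq:exception} exists. We call it an \emph{exception matrix} of $A$. Only
the prime factors of its entries are determined by $A$.

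\begin{exmp}
For $A=\begin{smatrix}6&3\\2&6\end{smatrix}$, of determinant $30$, we have
$\R_A=I_2$ and
\[
\R_A^{(2)}=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
\R_A^{(3)}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
\R_A^{(5)}=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
\E=\begin{bmatrix}6&2\\3&30\end{bmatrix}.
\]
\end{exmp}

The next example shows that the size of the output in Theorem~\ref{thm:main} is
nearly optimal.

\begin{exmp}\label{ex:many}
Let $x=2^b$ with $b\geq2$, let $a_1,\dots,a_n$ be integers in $[1,x^n]$, and set
$a_0=1$. Let column $j$ of the $n\times n$ matrix $B$ hold the signed base-$x$
digits of $c_j=a_j-a_{j-1}$. Let $T$ be upper bidiagonal, with $1$ on the
diagonal and $-x$ above it, and let $\mathbf 1$ be the vector of ones. The first
row of $T^{-1}$ is $(1,x,\dots,x^{n-1})$, so that the Schur complement of $T$ in
\[
\begin{bmatrix}T&B\\-\mathbf 1e_1^T&I_n\end{bmatrix}
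\]
is $I_n+\mathbf 1c^T$. This matrix has order $2n$ and entries bounded by $2^b$,
and its leading principal minor of order $n+k$ is $a_k$. Its rank profile
matrices therefore determine the prime factors of each $a_k$, which are all
exceptional. Letting the $a_k$ range over squarefree integers shows that any
encoding of the family needs $\Omega(n^2b)$ bits in the worst case. Taking
products of disjoint sets of small primes gives $\Omega(n^2b/\log(nb))$
exceptional primes.
\end{exmp}

\subsection{Specialization to a commutative ring}

McCoy's rank of a matrix over a commutative ring $R\neq0$ is the largest $t$
such that the ideal of its $t\times t$ minors has zero annihilator. Let $Z(R)$
be the set of primes $p$ such that $px=0$ for some nonzero $x\in R$.

\begin{lem}
McCoy's rank over $R$ of an integer matrix is the minimum of its ranks over $\Q$
and over the fields $\F_p$ with $p\in Z(R)$.
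\end{lem}
\begin{proof}
The ideal of $t\times t$ minors is generated by their gcd $g$ in $\Z$. Its
annihilator is zero if and only if $g\neq0$ and no prime of $Z(R)$ divides $g$.
\end{proof}

Hence $\R_A$ and $\E$ determine McCoy's rank of every leading sub-matrix of $A$
over every such ring. For a field, a principal ideal domain or a finite chain
ring, $Z(R)$ has at most one element. The rank profile matrix of \citet{DPS17}
is then $\R_A$ if $Z(R)$ is empty, and $\R_A^{(p)}$ if $Z(R)=\{p\}$.

\section{Which columns can a prime select?}\label{sec:when}

\subsection{Labelled columns}

Inside the recursion, the order of the columns will depend on the prime. We
describe it by a \emph{labelling}, which gives distinct integers to the columns.
Over a field, the \emph{greedy basis} of a labelled matrix is the set of columns
that are not in the span of the columns with smaller labels. For increasing
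labels this is the column rank profile.

We write $G_i(M)$ for the greedy basis of $M_{1..i,*}$. A dependency between
columns survives the deletion of rows, so that $G_{i-1}(M)\subseteq G_i(M)$. If
$M$ is invertible, these two sets differ by one column, whose label we call the
\emph{pivot label} of row $i$. For the labels $1,2,\dots$, it is the position of
the nonzero entry in row $i$ of the rank profile matrix. Indeed, the sets $G_i$
then depend only on the ranks of the leading sub-matrices.

\begin{lem}\label{lem:split}
The following holds for labelled matrices over a field.
\begin{enumerate}
\item If $G$ is the greedy basis and $C\subseteq G\subseteq D$, then
  $G\setminus C$ is the greedy basis of the columns $D\setminus C$, taken modulo
  the span of the columns $C$.
\item Let $M$ be invertible, let $k<k'$ and write $G_i=G_i(M)$. Let $S$ be the
  Schur complement of $M_{1..k,G_k}$ in $M_{1..k',G_{k'}}$, whose columns
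  $G_{k'}\setminus G_k$ keep their labels. For $k<i\le k'$, row $i$ of $M$ and
  row $i-k$ of $S$ have the same pivot label.
\end{enumerate}
\end{lem}
\begin{proof}
A basis $G$ is the greedy one if and only if every column outside $G$ lies in
the span of the columns of $G$ with smaller labels. This property is inherited
by the restriction to $D$ and by the quotient, which proves (1). For (2), the
first $i-k$ rows of $S$ represent the columns $G_{k'}\setminus G_k$ of
$M_{1..i,*}$ modulo its columns $G_k$. As $G_k\subseteq G_i\subseteq G_{k'}$,
(1) gives $G_{i-k}(S)=G_i\setminus G_k$.
\end{proof}

\subsection{A short list of candidates}

\begin{defn}
Let $J$ be the column rank profile over $\Q$ of an integer matrix. Positive
integers $(h_j)_{j\notin J}$ are \emph{witnesses} for this matrix if $h_j$ times
column $j$ is an integer combination of the columns $1..j-1$, for each
$j\notin J$.
\end{defn}

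\begin{lem}\label{lem:candidates}
Let $W$ be an integer matrix whose labels are increasing outside a set $X$ of
columns, and let $p$ be a prime. Let $W'$ be any integer matrix congruent modulo
$p$ to $W$ with its columns $X$ set to zero. Let $J$ be the column rank profile
of $W'$ over $\Q$, and let $(h_j)$ be witnesses for $W'$. Then the greedy basis
of $W$ modulo $p$ is contained in
\[
J\ \cup\ X\ \cup\ \{j\notin J: p\mid h_j\}.
\]
\end{lem}
\begin{proof}
Let $j$ be outside this set and work modulo $p$. As $h_j$ is invertible,
$W_{*,j}=W'_{*,j}$ is a combination of the columns $W'_{*,j'}$ with $j'<j$.
Those with $j'\in X$ vanish. The others are columns of $W$ whose labels are
smaller than that of column $j$.
\end{proof}

The freedom in the choice of $W'$ will let one matrix serve many primes, each
with its own set $X$. We will also choose the witnesses so that their product
divides one minor. Few primes can then divide many of them.

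\section{Ingredients of the algorithm}\label{sec:tools}

\subsection{Cost model and known subroutines}

Fix an integer $d\geq1$, and set
\[
\rho=\max(2,\lceil n^{1/d}\rceil),\qquad H=\rho^d\beta=O(n\beta).
\]
From now on, hidden constants may depend on $d$, and $\sO(f)$ stands for
$f\cdot H^{o(1)}$. A cost is an expected number of bit operations. A
\emph{scale} is one of the numbers $m=\rho^d,\dots,\rho,1$.

An integer matrix is \emph{$m$-small} if it has $O(m)$ rows and columns and its
entries have $\sO(H/m)$ bits. By Hadamard's bound, its minors have $\sO(H)$
bits. The product of two such matrices costs $\sO(\cost(m))$, where
\begin{equation}\label{eq:cost}
\cost(m)=m^{\omega-1}H,\qquad\text{so that}\quad
mH\le\cost(m)\quad\text{and}\quad\rho\,\cost(m/\rho)\le\cost(m).
\end{equation}
Every recursive call below goes from a scale $m$ to the scale $m/\rho$. It
increases the quantities hidden in the word ``small'' by a constant factor for
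the dimensions, and by a factor $H^{o(1)}$ for the bit lengths. As there are
only $d$ levels, all estimates are uniform over the recursion. The bounds on
sizes hold for all outcomes of the random choices.

The \emph{length} of a column is the largest bit length of its entries. An
integer matrix with $O(m)$ rows and columns is \emph{$m$-light} if the lengths
of its columns add up to $L=\sO(H)$. Writing each column in base
$2^{\lceil L/m\rceil}$ gives an $m$-small matrix of signed digits. This is the
partial linearization of \citet{GSSV12} and \citet{BLS23}. It shows that an
$m$-small matrix can be multiplied on the right by an $m$-light one at cost
$\sO(\cost(m))$.

Products, gcds, simultaneous modular reductions and Chinese remaindering take
softly linear time \citep{GG13}. So does splitting $q$ into the part made of the
primes that divide $a$ and the part prime to $a$: the former is
$\gcd(q,a^{2^e}\bmod q)$ as soon as $2^e\geq\log_2q$. We also use two results on
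matrices.

\begin{fact}[\citealp{BLS23}]\label{fact:smith}
Let $T\in\Z^{N\times N}$ be nonsingular, with $b$-bit entries. Las Vegas
algorithms compute, in $(N^\omega b)^{1+o(1)}$ expected bit operations:
\begin{enumerate}
\item the invariant factors $s_1,\dots,s_N$ of $T$, and unimodular matrices
  $U,V$ with $TV=U\diag(s_1,\dots,s_N)$;
\item integer vectors $u_i,v_i$, reduced modulo $s_i$, with
  $T^{-1}\equiv\sum_iu_iv_i^T/s_i$ modulo $\Z$.
\end{enumerate}
\end{fact}

We always order the invariant factors so that $s_{i+1}\mid s_i$, and set $s_i=1$
for $i>N$. Then $i\log s_i\le\log|\det T|$. By (1), the columns $V_{*,i}$ with
$p\mid s_i$ form a basis of the kernel of $T$ modulo $p$. Applied to $T^T$, (1)
gives row vectors $\phi_i$, which we reduce modulo $s_i$, such that
\begin{equation}\label{eq:congr}
T\Z^N=\{z\in\Z^N:\phi_iz\equiv0\bmod s_i\text{ for all }i\}.
\end{equation}

\begin{fact}[\citealp{SM98}]\label{fact:howell}
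The Howell form of a matrix over $\Z/s\Z$ with $O(N)$ rows and columns can be
computed with $O(N^\omega)$ operations on integers of $O(\log s)$ bits.
\end{fact}

Within this cost we obtain a triangular basis, with entries in $[0,s]$, of a
lattice $\{z:Yz\equiv0\bmod s\}$. Indeed, the rows of the Howell form of
$[\,Y^T\ I\,]$ that vanish on the first block give the Howell form of the kernel
of $Y$. It suffices to lift its nonzero rows and to add $se_j$ for each position
$j$ without a pivot.

\subsection{Working with unfactored sets of primes}

A function on $\VV(q)$ with discrete values is \emph{tabulated} if we are given
a factorization of $q$ into pairwise coprime factors greater than $1$ and, for
each factor, the common value of the function at its primes. There are at most
$\log_2q$ factors. A tabulated matrix $U_p$ with $\tau$ entries in $\{0,\pm1\}$
has a \emph{lift}: a matrix $U$ with entries in $[0,q)$ and $U\equiv U_p\bmod p$
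for all $p\mid q$. Chinese remaindering computes it at cost $\sO(\tau\log q)$.

The next lemma is the dynamic evaluation of \citet{DDD85}, in the directed form
of \citet{HL20}. We include the argument, since our moduli need not be
squarefree.

\begin{lem}\label{lem:d5}
Consider a deterministic algorithm over an abstract field that returns a
discrete value. Suppose that it uses $O(\tau)$ inputs, field operations and zero
tests, and $\sO(\tau)$ other bit operations. Given its input modulo $q$, where
$\log q=\sO(H)$, its result over $\F_p$ can be tabulated on $\VV(q)$ at cost
$\sO(\tau\log q)$.
\end{lem}
\begin{proof}
Run the algorithm modulo $q$. When it tests an element $a$, split the current
modulus into the part made of the primes dividing $a$ and the part prime to $a$.
Continue with the larger part, on the corresponding branch, and set the other
part aside unless it is $1$. The run is valid modulo each prime of the current
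modulus, so that all divisions are by units. The parts set aside are pairwise
coprime divisors of $q$, each at most $\sqrt q$. Reduce the input modulo all of
them, and start again on each. A round costs $\sO(\tau\log q)$ in total. As the
logarithms of the moduli are halved at each round, there are $O(\log H)$ rounds.
\end{proof}

The algorithm may also read tabulated data, since the lemma can be applied to
each factor separately.

\begin{lem}\label{lem:sort}
Given positive integers $h_1,\dots,h_k$, one can compute in softly linear time
positive integers $\sigma_1,\dots,\sigma_k$ with the same product, such that
$\sigma_{t+1}\mid\sigma_t$, and such that a prime divides $\sigma_t$ if and only
if it divides at least $t$ of the $h_j$.
\end{lem}
\begin{proof}
Use a sorting network of depth $O(\log^2k)$ \citep{Bat68} with the comparator
$(a,b)\mapsto(\lcm(a,b),\gcd(a,b))$. It sorts the $p$-adic valuations for all
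$p$ at once, and each layer preserves the product.
\end{proof}

We set $\sigma_t=1$ for $t>k$.

\subsection{Compressing a Schur complement}

The following terminology is borrowed from linear systems theory \citep{Ros70}.

\begin{defn}
A \emph{realization} of a rational matrix $S$ is an integer matrix
$M=\begin{smatrix}T&B\\C&D\end{smatrix}$, with $T$ nonsingular and possibly
empty, such that $S=D-CT^{-1}B$. Its \emph{denominator} is $|\det T|$.
\end{defn}

Over $\Q$, and modulo any prime that does not divide the denominator, $M$ is row
equivalent to $\begin{smatrix}T&B\\0&S\end{smatrix}$. Hence deleting the first
coordinates maps the kernel of $M$ bijectively onto that of $S$, and the column
rank profile of $M$ consists of the columns of $T$ and of the profile of $S$. If
$S$ is square, then $\det M=\det T\det S$.

\begin{lem}\label{lem:calculus}
Let $S,S'$ have $m$-small realizations with denominators $\delta,\delta'$. At
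cost $\sO(mH)$ one obtains $m$-small realizations of:
\begin{enumerate}
\item $-S$, $S^T$, a sub-matrix of $S$, or $S$ padded with $O(m)$ zero rows and
  columns, with denominator $\delta$;
\item the Schur complement of a nonsingular leading block $S_1$ of $S$, with
  denominator $\delta|\det S_1|$;
\item $S+S'$ and $SS'$, with denominator $\delta\delta'$, and $S^{-1}$, with
  denominator $\delta|\det S|$, whenever they are defined;
\item any $m$-light matrix, with denominator $1$.
\end{enumerate}
\end{lem}
\begin{proof}
Item (1) is clear. For (2), keep the same integer matrix and enlarge its leading
block. The sum is realized by
$\begin{smatrix}T&0&B\\0&T'&B'\\C&C'&D+D'\end{smatrix}$, and with (1) this
allows us to assemble block matrices. The product and the inverse are the Schur
complements in $\begin{smatrix}-I&S'\\S&0\end{smatrix}$ and
$\begin{smatrix}S&I\\-I&0\end{smatrix}$. Lastly, a light matrix is the product
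of its matrix of base-$x$ digits by a block diagonal matrix with blocks
$(1,x,x^2,\dots)^T$. The latter is a sub-matrix of the inverse of a unit lower
bidiagonal matrix with entries in $\{0,1,-x\}$.
\end{proof}

We need a small matrix that encodes one congruence. Let $x,s\geq2$,
$t=\lceil\log_xs\rceil$ and $\xi=(1,x,\dots,x^{t-1})$. The \emph{radix matrix}
of $s$ is the $t\times t$ matrix whose columns are the $xe_k-e_{k+1}$ for $k<t$,
followed by an integer vector $y$ with entries in $[0,x]$ and $\xi y=s$. Its
first $t-1$ columns form a basis of the integer kernel of $\xi$. Its columns
thus form a basis of $\{z\in\Z^t:\xi z\equiv0\bmod s\}$, and its determinant is
$\pm s$.

\begin{thm}\label{thm:compress}
Let $m>1$ be a scale and $m'=m/\rho$. Let $S$ be a square matrix of order
$O(m')$, given by an $m$-small realization with denominator $\delta$. An
$m'$-small realization of $S$ whose denominator divides $\delta^2$ can be
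computed at cost $\sO(\rho\,\cost(m))$.
\end{thm}
\begin{proof}
We first suppose that the entries of $S$ are at most $1$ in absolute value, and
obtain a denominator that divides $\delta$.

Apply Fact~\ref{fact:smith}(2) to $T$, and compute $a_i=-Cu_i\bmod s_i$ and
$b_i=B^Tv_i\bmod s_i$. These are products of a small matrix by a light one, and
\[
S\equiv\sum_ia_ib_i^T/s_i\pmod\Z.
\]

\emph{The first $m'$ terms.} Set $x=2^{\lceil\log_2(2\delta)/m'\rceil}$, which
has $\sO(H/m')$ bits. For each $i\le m'$ with $s_i>1$, let $T_i$ be the radix
matrix of $s_i$, with its order $t_i$ and its row $\xi_i$. We have
$\sum t_i\le m'+\log_x\delta\le2m'$. Write $b_i^T=\xi_iB_i$, where $B_i$ has
entries in $[0,x)$. Let $F_i$ be the entrywise fractional part of
$a_i\xi_i/s_i$. Since $\xi_iT_i\equiv0\bmod s_i$, the matrix $C_i=F_iT_i$ is
integral. Set
\[
S_i=F_iB_i=C_iT_i^{-1}B_i.
\]
Then $S_i\equiv a_ib_i^T/s_i$ modulo $\Z$, and the entries of $C_i$ and of $S_i$
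are bounded by $t_ix$.

To compute $C_i$, approximate the entries of $F_i$ within $1/(4t_ix)$, multiply
by $T_i$ and round. As $x$ is a power of two, the approximations are windows in
the binary expansions of the entries of $a_i/s_i$. As $T_i$ has $O(t_i)$ nonzero
entries, this costs $\sO(m't_i\log x)$, hence $\sO(m'H)$ over all $i$.

\emph{The other terms.} Let $s=s_{m'+1}$, which has $\sO(H/m')$ bits, and let
$Y=s\,(S-\sum S_i)$. We have
\begin{equation}\label{eq:tail}
Y/s\equiv\sum_{i>m'}a_ib_i^T/s_i\pmod\Z,
\end{equation}
so that $Y$ is integral. By the assumption on $S$, its entries are bounded by
$s(1+2m'x)$. Choose a prime of $O(\log H)$ bits that does not divide $\delta$,
and evaluate $Y$ modulo its first power exceeding twice this bound. The matrices
$T$ and $T_i$ are inverted modulo the prime and then by Newton iteration. This
recovers $Y$ at cost $\sO(m^\omega H/m')=\sO(\rho\,\cost(m))$.

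By Fact~\ref{fact:howell}, compute a matrix $\Delta$ with entries in $[0,s]$
whose columns form a basis of $\{z:Yz\equiv0\bmod s\}$. Then $Y'=Y\Delta/s$ is
integral. By \eqref{eq:tail}, this lattice contains the kernel of the map
$z\mapsto(b_i^Tz\bmod s_i)_{i>m'}$. Hence $\det\Delta$ divides
$\prod_{i>m'}s_i$. The identity
\[
S=\sum C_iT_i^{-1}B_i+Y'\Delta^{-1}
\]
now gives an $m'$-small realization, with leading block
$\diag(T_1,T_2,\dots,\Delta)$. Its denominator divides $\prod_is_i=\delta$.

\emph{The general case.} We use a Cayley transform. By
Lemma~\ref{lem:calculus}, the matrix
$K=\begin{smatrix}I&S\\-S^T&I\end{smatrix}$ has an $m$-small realization with
denominator $\delta^2$. Every real vector $z$ satisfies $z^TKz=\|z\|_2^2$, hence
$\|Kz\|_2\geq\|z\|_2$. Thus $K$ is invertible, and the entries of $K^{-1}$ are
at most $1$ in absolute value. Apply the first case to the realization of
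$K^{-1}$ with denominator $\delta^2|\det K|$. We get an $m'$-small realization
with denominator $\delta^2|\det K|/g$, for some positive integer $g$. Inverting
again gives an $m'$-small realization of $K$, and hence of its sub-matrix $S$,
with denominator $\delta^2/g$.
\end{proof}

\subsection{Computing a rank profile and its witnesses}

\begin{lem}\label{lem:crp}
The column rank profile over $\Q$ of an $m$-small matrix $W$ can be computed at
cost $\sO(\rho^2\cost(m))$.
\end{lem}
\begin{proof}
For $m=1$ the dimensions are bounded, and Gaussian elimination suffices.
Otherwise compute $\Gamma=W^TW$, cut the columns into at most $\rho$ intervals
of size $O(m/\rho)$, and treat them from left to right. Let $I$ be the current
interval and $J$ the profile of the columns before it. Then
$\Gamma_{J\cup I,J\cup I}$, with leading block $\Gamma_{J,J}$, is a realization
of $S=Z^TZ$, where $Z$ is the projection of $W_{*,I}$ orthogonally to the span
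of $W_{*,J}$. As $S$ and $Z$ have the same kernel, the profile of $S$ is the
part in $I$ of the profile of $W$. Compress $S$ by Theorem~\ref{thm:compress},
and recurse on the resulting integer matrix. The cost follows from
\eqref{eq:cost}.
\end{proof}

The numbers in the next lemma form the diagonal of a Hermite form. Deriving
Hermite forms from the congruences \eqref{eq:congr} is the approach of
\citet{BLS23b} and of \citet{LS26}, and the random compression of a generating
set follows \citet{MS04}. We give a direct proof of the case that we need.

\begin{lem}\label{lem:hermite}
Let $[\,T\ B\,]$ be $m$-small, with $T$ nonsingular of order $N$. Let $h_j$ be
the order of $B_{*,j}$ in the quotient of $\Z^N$ by the lattice spanned by $T$
and $B_{*,1..j-1}$. The product of the $h_j$ divides $\det T$, and they can be
computed at cost $\sO(\rho^3\cost(m))$.
\end{lem}
\begin{proof}
The $h_j$ are the successive indices in a chain of lattices between $T\Z^N$ and
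$\Z^N$, which proves the first claim. For $m=1$ we compute them as quotients of
gcds of maximal minors. Otherwise set $m'=m/\rho$, compute $\delta=|\det T|$ by
Fact~\ref{fact:smith}, and cut the columns of $B$ into at most $\rho$ intervals
of size $O(m')$. Fix an interval $I$. Let $W$ consist of $T$ and of the columns
of $B$ before $I$, and let $L$ be the lattice spanned by $W$. The $h_j$ with
$j\in I$ depend only on the lattice $\Lambda=\{z\in\Z^I:B_{*,I}z\in L\}$.

\emph{Describing $L$ by congruences.} Draw a uniform $0/1$ matrix $R$ with $N$
columns, and set $Q=WR$. Call a prime \emph{lucky} if $Q$ is nonsingular and the
prime does not divide $[L:Q\Z^N]$. Write $W=W_0P$, where $W_0$ is a basis of
$L$. Then $P$ has full row rank modulo every prime, and $p$ is lucky if and only
if $PR$ is invertible modulo $p$. A uniform $0/1$ vector lies in a given
subspace of codimension $c$ over $\F_p$ with probability at most $2^{-c}$.
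Drawing the columns of $R$ one by one, we see that each prime is lucky with
probability at least $\prod_{c\geq1}(1-2^{-c})>1/4$.

Discard $Q$ if Lemma~\ref{lem:crp} finds it singular. Otherwise compute
congruences $(\phi_i,s_i)$ for $Q\Z^N$, as in \eqref{eq:congr}. The exponent of
the group $L/Q\Z^N$ is the lcm of the numbers $s_i/\gcd(s_i,\phi_iW)$, where the
gcd involves all entries of the row $\phi_iW$. We compute it, and the lucky
primes are those that do not divide it. At a lucky prime, $L$ and $Q\Z^N$ have
the same localization. Keep from each $s_i$ the part made of the primes of
$\delta$ that are lucky for the first time, and repeat until every prime of
$\delta$ has been lucky. As $\delta$ has $\sO(H)$ prime factors, the expected
number of trials is $O(\log H)$. Since $[\Z^N:L]$ divides $\delta$, Chinese
remaindering for each $i$ then gives
\[
L=\{z:\bar\phi_iz\equiv0\bmod\bar s_i\text{ for all }i\},
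\qquad\bar s_{i+1}\mid\bar s_i,\qquad\textstyle\prod_i\bar s_i\mid\delta.
\]

\emph{Reducing the dimension.} The lattice $\Lambda$ is defined by the
congruences $\gamma_iz\equiv0\bmod\bar s_i$, where
$\gamma_i=\bar\phi_iB_{*,I}\bmod\bar s_i$. Set
$x=2^{\lceil\log_2(2\delta)/m'\rceil}$. For $i\le m'$ with $\bar s_i>1$, let
$T_i$ be the radix matrix of $\bar s_i$, and let $B_i$ hold the base-$x$ digits
of $\gamma_i$. The $i$-th congruence says that $B_iz$ lies in the lattice
spanned by $T_i$. The congruences with $i>m'$ can be scaled to the common
modulus $\bar s_{m'+1}$, which has $\sO(H/m')$ bits. Fact~\ref{fact:howell}
gives a basis $\Delta$ of their solutions at cost $\sO(\rho\,\cost(m))$. Let
$T'=\diag(T_1,T_2,\dots,\Delta)$, and let $B'$ be the stack of the $B_i$ and of
an identity matrix. Then $[\,T'\ B'\,]$ is $m'$-small, and $\Lambda$ is the set
of $z$ such that $B'z$ lies in the lattice spanned by $T'$. A recursive call on
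$[\,T'\ B'\,]$ returns the $h_j$ for $j\in I$.

Each interval costs $\sO(\rho^2\cost(m))$ apart from this call, and we conclude
by \eqref{eq:cost}.
\end{proof}

\begin{cor}\label{cor:witness}
Let $W$ be an integer matrix of full row rank, given by an $m$-small
realization. Its column rank profile $J$ over $\Q$, and witnesses with
$\sum_j\log h_j=\sO(H)$, can be computed at cost $\sO(\rho^3\cost(m))$.
\end{cor}
\begin{proof}
The realization has full row rank, and its integer kernel vectors restrict to
integer kernel vectors of $W$. We may thus suppose that $W$ itself is $m$-small.
Compute $J$ by Lemma~\ref{lem:crp}. Apply Lemma~\ref{lem:hermite} to $T=W_{*,J}$
and to the other columns in their order. For $j\notin J$, there is then an
integer relation
\[
h_jW_{*,j}-\sum_{j'<j,\ j'\notin J}z_{j'}W_{*,j'}=W_{*,J}\,y.
\]
The left-hand side lies in the rational span of the columns of $J$ that precede
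$j$. As the columns of $J$ are independent, $y$ is supported on these columns.
Hence the $h_j$ are witnesses. Their product divides $\det T$, which has
$\sO(H)$ bits.
\end{proof}

\section{A recursive algorithm for all primes}\label{sec:algo}

\subsection{The labelled problem}

\begin{defn}\label{def:instance}
An \emph{instance} at scale $m$ consists of:
\begin{enumerate}
\item a nonempty set of primes $\PP=\VV(q)$ or $\PP=\DD(q)$;
\item an $m$-small matrix $M$ of order $N$, invertible modulo every $p\in\PP$;
\item an integer $0\le\kappa\le N$ with $(\kappa+1)\log q=\sO(H)$, and with
  $\kappa=0$ if $\PP=\DD(q)$;
\item an increasing labelling $\ell$ and, for each $p\in\PP$, a labelling
  $\ell_p$ such that the set $X_p=\{j:\ell_p(j)\neq\ell(j)\}$ has at most
  $\kappa$ elements.
\end{enumerate}
Labels have $O(\log H)$ bits, and $p\mapsto\ell_p$ is tabulated if
$\PP=\VV(q)$. A \emph{solution} gives, for each row $i$, a partition of $\PP$
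into sets of the form $\VV(\cdot)$ or $\DD(\cdot)$, each carrying a label. For
each prime $p$ in such a set, this label must be the pivot label of row $i$ of
$M$ modulo $p$, for the labelling $\ell_p$.
\end{defn}

Condition (3) is the invariant that controls the cost. The more an instance lets
the primes disagree on the order of the columns, the shorter its modulus must
be. Algorithm~\ref{alg:main} outlines the recursion, and the proof of
Theorem~\ref{thm:instance} specifies each of its steps.

\begin{algorithm}[htbp]
\caption{Pivot labels modulo a set of primes}\label{alg:main}
\begin{algorithmic}
\Require an instance $(\PP,M,\kappa,\ell,(\ell_p))$ at scale $m$
\Ensure a solution of this instance
\If{$m=1$} solve the instance directly and return \EndIf
\State Form one matrix $M'$ that masks the columns $X_p$ modulo each $p$
  \Comment{Step 1}
\State Cut the rows at $0=k_0<k_1<\cdots$
\State Find the profile $J_a$ and witnesses of each $M'_{1..k_a,*}$
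  \Comment{Step 2}
\For{each block of rows $k_{a-1}+1..k_a$}
  \State Split $\PP$ into classes by the number of witnesses that $p$ divides
    \Comment{Step 3}
  \For{each nonempty class}
    \State Find the greedy bases $G_{a-1,p}$ and $G_{a,p}$ \Comment{Step 4}
    \State Lift them to one matrix $\Pi$, and compress a Schur complement
      \Comment{Step 5}
    \State Recurse, and append the results to the rows of the block
      \Comment{Step 6}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}

\begin{thm}\label{thm:instance}
Algorithm~\ref{alg:main} solves an instance at scale $m$ at cost
$\sO(\rho^4\cost(m))$. The partition returned for each row has total size
$\sO(H)$.
\end{thm}
\begin{proof}
\emph{Base case.} For $m=1$ the order $N$ is bounded. If $\PP=\VV(q)$, apply
Lemma~\ref{lem:d5} to Gaussian elimination. If $\PP=\DD(q)$, let $g$ be the
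absolute value of the product of the nonzero minors of $M$. On $\DD(qg)$ the
pivot labels are those over $\Q$. The other primes of $\PP$ divide the part of
$g$ prime to $q$, and Lemma~\ref{lem:d5} treats them. The cost and the size of
the output are $\sO(H)$. From now on $m>1$.

\medskip\noindent\emph{Step 1: masking the misplaced columns.}
If $\kappa=0$, set $M'=M$. Otherwise $\PP=\VV(q)$. Let $U$ be a lift of the
$N\times\kappa$ matrices whose columns are the $e_j$ with $j\in X_p$, followed
by zero columns. Set
\[
M'=M\,\bigl(I+(q-1)UU^T\bigr).
\]
Modulo $p\in\PP$, this is $M$ with its columns $X_p$ set to zero. Over $\Q$ the
second factor is positive definite, so that $M'$ is nonsingular. By condition
(3), the matrices $U$ and $(q-1)U$ are $m$-light. Lemma~\ref{lem:calculus} thus
gives an $m$-small realization of $M'$ with denominator $1$. We compute only
this realization, and not the entries of $M'$.

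\medskip\noindent\emph{Step 2: the candidates.}
Cut the rows into at most $\rho$ blocks of size $O(m/\rho)$, at positions
$0=k_0<k_1<\cdots$, the last of which is $N$. Let $W_a=M_{1..k_a,*}$ and
$W'_a=M'_{1..k_a,*}$. For $a\geq1$, Corollary~\ref{cor:witness} gives the
profile $J_a$ of $W'_a$ and witnesses $h_{a,j}$. Define
\[
F_{a,p}=\{j\notin J_a:p\mid h_{a,j}\},
\]
and let $G_{a,p}$ be the greedy basis of $W_a$ modulo $p$ for $\ell_p$. For
$a=0$ all these sets are empty. Both $J_a$ and $G_{a,p}$ have $k_a$ elements,
and both increase with $a$. By Lemma~\ref{lem:candidates},
\begin{equation}\label{eq:contain}
G_{a,p}\subseteq J_a\cup F_{a,p}\cup X_p\qquad(p\in\PP).
\end{equation}

\medskip\noindent\emph{Step 3: grouping the primes.}
Fix a block $a\geq1$, and let $f_p=|F_{a-1,p}|+|F_{a,p}|\le2N$. Apply
Lemma~\ref{lem:sort} to the witnesses $h_{a-1,j}$ and $h_{a,j}$ together. Then
$p\mid\sigma_t$ if and only if $f_p\geq t$, and $t\log\sigma_t=\sO(H)$.
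Partition $\PP$ into the $O(\log H)$ classes
\[
\PP_0=\{p\in\PP:f_p=0\},\qquad
\PP_t=\{p\in\PP:t\le f_p<2t\}\quad(t=1,2,4,\dots).
\]
Each class is described by a modulus $q'$, as follows.
\begin{itemize}
\item If $\PP=\VV(q)$, every class is of the form $\VV(q')$. For $t=0$, $q'$ is
  the part of $q$ prime to $\sigma_1$. For $t\geq1$, it is the part of
  $\gcd(q,\sigma_t)$ prime to $\sigma_{2t}$. The table of $\ell_p$ is restricted
  to the class by taking gcds with $q'$.
\item If $\PP=\DD(q)$, then $\PP_0=\DD(q')$ with $q'=q\sigma_1$. For $t\geq1$,
  $\PP_t=\VV(q')$, where $q'$ is the part of $\sigma_t$ prime to $q\sigma_{2t}$.
\end{itemize}
Fix a nonempty class $\PP_t$ and set $\kappa'=3\kappa+4t=O(m)$. In each case,
\begin{equation}\label{eq:budget}
(\kappa'+1)\log q'=\sO(H),\qquad\text{and}\qquad
3\kappa+2f_p\le\kappa'\quad(p\in\PP_t).
\end{equation}
Moreover, $\PP_t=\VV(q')$ whenever $\kappa'>0$.

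\medskip\noindent\emph{Step 4: the greedy bases.}
We explain how to find $G_{a,p}$ on the class; the set $G_{a-1,p}$ is found in
the same way. If $\kappa'=0$, then \eqref{eq:contain} gives $G_{a,p}=J_a$.
Otherwise, tabulate $F_{a,p}$ on $\VV(q')$ by Lemma~\ref{lem:d5}. Let $\Phi$ be
a lift of the $N\times\kappa'$ matrices whose columns are the $e_j$ with
$j\in F_{a,p}\cup X_p$, followed by zero columns. Set
\[
Z=\begin{bmatrix}(W'_a)_{*,J_a}&W_a\Phi\end{bmatrix},\qquad
\widehat Z=\begin{bmatrix}(W'_a)_{*,J_a}&W_a\Phi\\0&q'I_{\kappa'}\end{bmatrix}.
\]
Modulo $p\in\PP_t$, the matrix $Z$ contains each column of $W_a$ with index in
$J_a\cup F_{a,p}\cup X_p$ once, and its remaining columns are zero. Give the
former their labels under $\ell_p$, and the latter any unused labels. By
\eqref{eq:contain} and Lemma~\ref{lem:split}(1), the greedy basis of $Z$ is
$G_{a,p}$. In particular, $Z$ has rank $k_a$ modulo $p$, and its kernel has
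dimension $\kappa'$.

The matrix $\widehat Z$ has the same kernel as $Z$ modulo $p$, and it is
nonsingular over $\Q$ by the definition of $J_a$. By \eqref{eq:budget} and
Lemma~\ref{lem:calculus}, it has an $m$-small realization with denominator $1$.
Apply Fact~\ref{fact:smith}(1) to this realization. For each $p\in\PP_t$,
exactly the first $\kappa'$ invariant factors are divisible by $p$. Take the
first $\kappa'$ columns of $V$, delete the coordinates of the leading block, and
reduce modulo $q'$. We obtain one $(k_a+\kappa')\times\kappa'$ matrix $K$ whose
columns form a basis of the kernel of $Z$ modulo every $p\in\PP_t$.

A column of $Z$ is outside the greedy basis if and only if it has the largest
label in the support of some kernel vector. This happens if and only if the
corresponding row of $K$ is not in the span of the rows with larger labels.
Hence the complement of the greedy basis is the row rank profile of $K$, with
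the rows sorted by decreasing label. Over a field, this profile is computed
deterministically in $O(m\kappa'^{\,\omega-1})$ operations \citep{DPS17}. By
Lemma~\ref{lem:d5} and \eqref{eq:budget}, we tabulate $G_{a,p}$ at cost
$\sO(m\kappa'^{\,\omega-1}\log q')=\sO(\cost(m))$.

\medskip\noindent\emph{Step 5: one Schur complement for the class.}
Let $E=J_a\setminus J_{a-1}$ and $E_p=G_{a,p}\setminus G_{a-1,p}$. By
\eqref{eq:contain},
\begin{equation}\label{eq:moves}
\begin{aligned}
|J_{a-1}\setminus G_{a-1,p}|&=|G_{a-1,p}\setminus J_{a-1}|
  \le\kappa+|F_{a-1,p}|,\\
|E_p\setminus E|&\le|G_{a,p}\setminus J_a|+|J_{a-1}\setminus G_{a-1,p}|
  \le2\kappa+f_p.
\end{aligned}
\end{equation}
Let $c$ list $J_{a-1}$ and then $E$, each in increasing order. Let $c_p$ list
$G_{a-1,p}$ and then $E_p$, in such a way that the elements of
$G_{a-1,p}\cap J_{a-1}$ and of $E_p\cap E$ keep the places that they have in
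$c$. The other elements fill the free places of their part in increasing order.
By \eqref{eq:moves} and \eqref{eq:budget}, the two lists differ in at most
$\kappa'$ places. Therefore
\[
I_{*,c_p}-I_{*,c}=\sum_{u:\ c_p(u)\neq c(u)}(e_{c_p(u)}-e_{c(u)})\,e_u^T
 =U'_p\,{V'_p}^T,
\]
where $U'_p$ and $V'_p$ have $\kappa'$ columns and entries in $\{0,\pm1\}$. Let
$U',V'$ be their lifts modulo $q'$, which are $m$-light, and set
$\Pi=I_{*,c}+U'V'^T$. If $\kappa'=0$, this just means $\Pi=I_{*,c}$.

The matrix $W_a\Pi$ has an $m$-small realization with denominator $1$. Modulo
each $p\in\PP_t$ it equals $(W_a)_{*,c_p}$. It is thus invertible modulo $p$,
and so is its leading block of order $k_{a-1}$. As the class is nonempty, this
block is nonsingular over $\Q$. Let $S$ be its Schur complement, of order
$|E|=O(m/\rho)$. Lemma~\ref{lem:calculus}(2) gives a realization of $S$ whose
denominator has no prime factor in $\PP_t$. By Theorem~\ref{thm:compress} we
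obtain an $(m/\rho)$-small realization $M^*$ of $S$ with the same property. Call
its leading block $T^*$. Modulo each $p\in\PP_t$, both $T^*$ and $S$ are
invertible, and so is $M^*$.

\medskip\noindent\emph{Step 6: the recursive call.}
Give the columns of $T^*$ increasing labels that do not depend on $p$ and are
smaller than all labels in use. The other columns of $M^*$ correspond to the
places $u>k_{a-1}$ of the lists. Label them by $\ell^*(u)=\ell(c(u))$ and
$\ell^*_p(u)=\ell_p(c_p(u))$. Then $\ell^*$ is increasing. It differs from
$\ell_p^*$ only where $c_p(u)\neq c(u)$ or $c(u)\in X_p$, hence in at most
$3\kappa+f_p\le\kappa'$ places. By \eqref{eq:budget},
\[
\bigl(\PP_t,\ M^*,\ \min(\kappa',|E|),\ \ell^*,\ (\ell^*_p)\bigr)
\]
is an instance at scale $m/\rho$, which we solve recursively.

Fix $p\in\PP_t$ and work modulo $p$. The columns of $T^*$ have the smallest
labels, so that they form the greedy basis of the rows of $M^*$ that meet $T^*$.
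By Lemma~\ref{lem:split}(2), the last $|E|$ rows of $M^*$ have the same pivot
labels as the rows of $S$. Now $S$ is the Schur complement of
$M_{1..k_{a-1},G_{a-1,p}}$ in $M_{1..k_a,G_{a,p}}$, and its columns carry their
labels under $\ell_p$. By the same lemma, these are the pivot labels of the rows
$k_{a-1}+1..k_a$ of $M$. Concatenating the partitions obtained for all the
classes thus gives a solution for the rows of the block.

\medskip\noindent\emph{Cost.}
Step~1 costs $\sO(mH)$, and Step~2 costs $\sO(\rho^4\cost(m))$. Steps~3 to~6
cost $\sO(\rho\,\cost(m))$ for each block and class, apart from the recursive
call. There are $O(\rho\log H)$ recursive calls. As the depth is at most $d$,
there are $\sO(\rho^e)$ instances at depth $e$, each at scale $m/\rho^e$. By
\eqref{eq:cost}, each depth costs $\sO(\rho^4\cost(m))$ in total. Finally, the
partition for one row is the concatenation of $O((\log H)^d)$ partitions from
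base cases, and hence has size $\sO(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d=\lceil4/\varepsilon\rceil$. The matrix
$M=\begin{smatrix}A&I_n\\I_n&0\end{smatrix}$ is unimodular and $\rho^d$-small.
Over any field, the rank profile matrix of $A$ is the leading $n\times n$ block
of that of $M$. Apply Theorem~\ref{thm:instance} to $M$, with $\PP=\DD(1)$,
$\kappa=0$ and the labels $1..2n$.

For a row $i\le n$, exactly one set of the partition is of the form
$\DD(\cdot)$. Its label $w(i)$ is the pivot column over $\Q$, since all but
finitely many primes give the rational rank profile matrix. This yields $\R_A$.
The other sets are of the form $\VV(g)$. For $j\le n$ with $j\neq w(i)$, let
$\E_{i,j}$ be the product of the moduli $g$ that carry the label $j$. If
$w(i)\le n$, let $\E_{i,w(i)}$ be the product of the moduli whose label is not
$w(i)$. Then \eqref{eq:exception} holds, and row $i$ of $\E$ has $\sO(H)$ bits.

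Randomness is used only in Fact~\ref{fact:smith} and in
Lemma~\ref{lem:hermite}, and it never affects correctness. The expected cost is
\[
\sO\bigl(\rho^4\cost(\rho^d)\bigr)=n^{\omega+4/d}\,\beta\,(n\beta)^{o(1)}
 =O\bigl((n^\omega\beta)^{1+\varepsilon}\bigr).\qedhere
\]
\end{proof}

\section{Relation with persistent homology}\label{sec:ph}

Consider a filtered simplicial or cubical complex with $n$ cells. The cells are
listed by time of entry, each after its faces, and several cells may enter at
the same time. Let $\partial$ be the boundary matrix, whose entries lie in
$\{0,\pm1\}$. Over a given field, let $r(i,j)$ be the rank of
$\partial_{i..n,1..j}$. By the pairing lemma of \citet{CEM06}, whose proof holds
over any field, the cells $i$ and $j$ form a persistence pair if and only if
\[
r(i,j)-r(i+1,j)-r(i,j-1)+r(i+1,j-1)=1.
\]
The pairs are thus the nonzero entries of the rank profile matrix of the matrix
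$A$ obtained by reversing the rows of $\partial$. The barcode has one bar for
each pair with distinct times of entry, and one infinite bar for each unpaired
cell.

\begin{cor}
Fix $\varepsilon>0$. Given such a filtered complex, a Las Vegas algorithm
computes in $O(n^{\omega+\varepsilon})$ expected bit operations its persistence
pairs over $\Q$, and an exception matrix that describes them over every field.
Within the same bound, it decides whether the barcode, taken in all degrees, is
the same over all fields.
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $\beta=O(1)$, applied with
$\varepsilon/3$.

For the second, group the positions into blocks according to the dimensions and
the times of entry of their two cells. The numbers of pairs in the blocks
determine the barcode. Conversely, the barcode gives these numbers for distinct
times. It also gives them for equal times, by induction on the dimension, since
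a cell that neither starts nor ends a bar belongs to a pair with equal times.

We must therefore test whether each block has the same number of pairs in all
characteristics. In a block, list the $\E_{i,j}$ with $(\R_A)_{i,j}=0$ on one
side, and those with $(\R_A)_{i,j}=1$ on the other. The number of pairs is
unchanged modulo $p$ if and only if $p$ divides equally many entries of the two
lists. Apply Lemma~\ref{lem:sort} to both. The condition holds for all $p$ if
and only if, for each $t$, the two numbers $\sigma_t$ have the same prime
factors. This is tested in softly linear time in the size of $\E$, which is
$n^{2+o(1)}$.
\end{proof}

\end{document}
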